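\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\varTheta}
\newcommand{\G}{\varGamma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
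\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Rank Condition for the Periodic Turnpike Phenomenon in Partially
Observed Mean-Field Stochastic Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The paper studies periodic mean-field stochastic linear-quadratic (LQ) problems in which the
controller sees neither the state $X$ nor the scalar Brownian motion driving it, but only an
output $EX$ in white noise of intensity $\e\ge0$. Let $C$ be the coefficient of the state in
the diffusion term. We assume the hypotheses of the full-information turnpike theorem,
Lipschitz regularity in time, and Kalman's observability condition for the pair $(C^2,E)$.
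A nonlinear output feedback is then shown to approach the full-information turnpike
exponentially fast, up to a mean-square error $O(\e^\gamma+\e^2)$ with $\gamma>0$.
The loss of cost per unit time obeys the same bound, and nearly optimal output controls follow
the turnpike to this accuracy in time average. For constant $C$ and $E$ the condition is sharp:
whenever it fails, some stabilizable system with these $C$ and $E$ cannot be stabilized from
its output, even for $\e=0$. In particular, stabilizability and exact detectability do not
imply output feedback stabilizability. Linear compensators can fail when the condition holds.
A sufficient rank condition for output feedback stabilization is also given for several
Brownian motions.

\medskip
\noindent{\bf Key words.}
Turnpike property, partial observation, multiplicative noise, periodic, mean-field,
linear-quadratic, output feedback, exact detectability.

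\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N20, 93B07, 93E15, 93E20.

\section{Introduction}

Fix a filtered probability space $(\Omega,\sF,\mathbb F=\{\sF_t\}_{t\ge0},\PP)$ satisfying the
usual conditions, and an $\mathbb F$-Brownian motion $(W,Z)$ with values in $\R\times\R^l$.
The state $X(t)\in\R^n$ and the control $u(t)\in\R^m$ are related by
\begin{equation}\label{state}\left\{\begin{aligned}
dX&=\{AX+\bar A\,\E X+Bu+\bar B\,\E u+b\}dt+\{CX+\bar C\,\E X+Du+\bar D\,\E u+\sigma\}dW,\\
X(0)&=\xi\in L^2(\sF_0;\R^n),
\end{aligned}\right.\end{equation}
and the cost over $[0,T]$ is
\begin{equation}\label{cost}\begin{aligned}
J_T(\xi;u)=\E\int_0^T\big[&\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran\\
&+\lan\bar Q\,\E X,\E X\ran+2\lan\bar S\,\E X,\E u\ran+\lan\bar R\,\E u,\E u\ran\big]dt.
\end{aligned}\end{equation}
The coefficients are deterministic functions of time with a common period $\tau$.
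We write $V_T(\xi)$ for the infimum of $J_T(\xi;u)$ over all square integrable,
$\mathbb F$-progressive controls. This is the \emph{full-information value}.

The controller considered here observes only the process
\begin{equation}\label{obs}
dY(t)=E(t)X(t)dt+\e\,dZ(t),\qquad Y(0)=0,
\end{equation}
where $E(\cdot)$ is a $\tau$-periodic $l\times n$ matrix and $\e\ge0$.
We call $u$ an \emph{output control} if $\E\int_0^T|u|^2dt<\infty$ for all $T$ and there are
deterministic times $0=t_0<t_1<\cdots\to\infty$ and Borel maps $\psi_k$ such that
\[
u(t)=\psi_k\big(t,Y|_{[0,t_k]}\big),\qquad t\in[t_k,t_{k+1}).
\]
The closed loop is then solved uniquely, one interval after another, so the information
pattern is not circular. Every square integrable causal feedback with a positive delay,
however small, is of this form. The times $t_k$ and the maps $\psi_k$ may depend on the
coefficients, on $\e$, and on the law of $\xi$.

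\medskip
{\bf Problem (PO)$^\e_T$.} Minimize $J_T(\xi;u)$ over all output controls $u$.

\medskip
The infimum is denoted by $V^\e_T(\xi)$. An output control is \emph{$\delta$-optimal} if its
cost is at most $V_T^\e(\xi)+\delta$.

\medskip
With full information, the behavior for large $T$ is well understood. The stochastic LQ
turnpike theory was started by Sun--Wang--Yong \cite{SWY}, and Sun--Yong treated mean-field
terms \cite{SY1} and periodic coefficients \cite{SY2}. Our starting point is the paper of
Sun--Yuan--Zhang \cite{SYZ}. Under stabilizability and exact detectability, they proved that
the optimal pair of \eqref{state}--\eqref{cost} is exponentially close, away from the ends of
$[0,T]$, to a pair $(\cX^*,u^*)$ with periodic law. Later work covers common noise \cite{BJ},
graphon interactions \cite{BCJ}, and indefinite exploratory problems \cite{HLWX}. In all these
papers the controller knows the state. (A paper on turnpikes for partially observed LQ
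problems is cited in \cite{WJ}; we have not been able to consult it.)

Exact detectability \cite{ZC,Damm} is defined in \cite{SYZ} through an observation process
$EX$, but it serves there only as a condition on the cost. For deterministic systems,
stabilizability and detectability mean more: the state can be regulated from the observation
alone. This raises the question of the present paper.
\emph{Which observations allow a controller to reach the turnpike?}

For additive noise the answer comes from the separation theorem \cite{Wonham,GL}. When an
unobserved noise multiplies the state and the control, the conditional law of the state is
no longer Gaussian, and estimation interacts with control. The usual approach is to restrict
attention to linear compensators. This leads to coupled Riccati equations, and the existence
of a stabilizing compensator becomes a separate hypothesis; see \cite{DeKoning,GGLS} for
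discrete time. Ding--Peres--Ranade--Zhai \cite{DPRZ} showed, for a scalar discrete-time model
with multiplicative observation noise, that nonlinear controllers can stabilize systems that
linear ones cannot. It is therefore not clear in advance that $V_T^\e(\xi)/T$ stays bounded.

Our answer is the condition
\begin{equation}\label{rank}
\rank\col\big(E,\,EC^2,\,EC^4,\,\dots,\,EC^{2n-2}\big)=n,
\end{equation}
where $\col$ stacks matrices vertically. It involves neither the drift nor the way the control
acts. For constant matrices it holds outside a proper algebraic set, even with a single
output. The main results are as follows.

\medskip
$\bullet$ Assume the hypotheses of \cite{SYZ}, let $E,C,\bar C,\sigma$ be Lipschitz, and let
\eqref{rank} hold at all times (one time suffices if $C$ and $E$ are analytic). For every
$\e\ge0$, an output control approaches $(\cX^*,u^*)$ exponentially fast, up to a mean-square
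error of order $\e^\gamma+\e^2$, and $(V_T^\e-V_T)/T$ has at most this order. All nearly optimal
output controls have a turnpike property. It is exponential for $\e=0$ and holds in time
average for $\e>0$ (Theorem \ref{thm:main}).

\medskip
$\bullet$ For constant $C$ and $E$, condition \eqref{rank} is \emph{necessary and sufficient}
for these conclusions to hold for all admissible choices of the other coefficients
(Theorem \ref{thm:iff}). If it fails, $V_T^\e$ can grow exponentially while $V_T$ stays bounded.
This happens for a planar system that is stabilizable and exactly detectable through $E$
(Example \ref{ex}).

\medskip
$\bullet$ The controller has to be nonlinear. There is a fully actuated planar system
satisfying \eqref{rank} that no linear compensator stabilizes, whatever its order and time
dependence (Proposition \ref{prop:linear}).

\medskip
$\bullet$ For several Brownian motions, with no term $\E u$ in the diffusion, a second rank
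condition allows every stabilizing affine state feedback to be reproduced from the output,
with an error of the same form. It holds for generic constant coefficients
(Theorem \ref{thm:multi}).

\medskip
The square in \eqref{rank} has a simple origin. Suppose $dX=AXdt+CXdW$, let $\ell$ be a row
vector, and put $y=\ell X$, $y'=\ell CX$, $y''=\ell C^2X$. The fluctuations of $y$ reveal $|y'|$.
They do not reveal the sign of $y'$, because $-W$ is also a Brownian motion. However,
\[
d(y')^2=2y''\,dy+(\cdots)\,dt,
\]
so they reveal $y''$ \emph{with} its sign. We turn this into an estimator that tolerates the
zeros of $y'$ and whose error is a small multiple of the size of the state plus a multiple
of $\e$. An error of this form can be absorbed by a stabilizing feedback for every $\e$.

Several ingredients have precedents. The quadratic variation of a nearly observed signal was
used in filtering by Fleming--Pardoux \cite{FP} and Picard \cite{Picard}. The accuracy of
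filters under vanishing observation noise was characterized by Kwakernaak--Sivan \cite{KS} and
van Handel \cite{vH}. Our statistics are relatives of the estimators of the leverage effect and
of the volatility of volatility \cite{WM,Vetter}, and the treatment of the zeros of $y'$ is in
the spirit of Norris' lemma \cite{Norris}. Alternating between observation and control is a
known device in deterministic output feedback \cite{Coron}.

\medskip
Section \ref{sec:pre} lists the assumptions and the facts taken from \cite{SYZ}.
Section \ref{sec:read} constructs the estimator, Section \ref{sec:stab} closes the loop, and
Section \ref{sec:multi} treats several Brownian motions. The impossibility results are in
Section \ref{sec:obs} and the turnpike theorems are in Section \ref{sec:TP}.

\section{Preliminaries}\label{sec:pre}

For a random vector $\zeta$ and a process $u$, let
\[
\|\zeta\|=(\E|\zeta|^2)^{1/2},\qquad \|u\|_{s,t}=\Big(\E\int_s^t|u(t')|^2dt'\Big)^{1/2}.
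\]
A hat denotes the sum of a coefficient and its barred companion, as in $\wh A=A+\bar A$.
The letters $K,\lambda$ denote positive constants that may change from line to line.
They never depend on $T$, $\e$, $\xi$, the current time, or the small parameters introduced below.

Let $\varPhi$ solve $d\varPhi=A\varPhi dt+C\varPhi dW$, $\varPhi(0)=I_n$. The system $[A,C]$ is
\emph{stable} if $\E|\varPhi(t)|^2\le Ke^{-\lambda t}$. A bounded $\tau$-periodic $\Th$ is a
\emph{stabilizer} of $[A,C;B,D]$ if $[A+B\Th,C+D\Th]$ is stable, and the system is then called
\emph{stabilizable}. The system $[A,C\,|\,E]$ is \emph{exactly detectable} if
$\|\varPhi(t)x\|\to0$ for every $x$ such that $E(t)\varPhi(t)x=0$ a.s.\ for almost every $t$.

\medskip
\noindent{\bf (A1)} All coefficients are bounded, measurable and $\tau$-periodic, and
$Q,\bar Q,R,\bar R$ are symmetric. The functions $E,C,\bar C,\sigma$ are Lipschitz.

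\medskip
\noindent{\bf (A2)} $R$ and $\wh R$ are uniformly positive definite, and
$Q_0:=Q-S^\top R^{-1}S$ and $\wh Q_0:=\wh Q-\wh S^\top\wh R^{-1}\wh S$ are positive semi-definite.

\medskip
\noindent{\bf (A3)} $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$ are stabilizable, while
$[A-BR^{-1}S,C-DR^{-1}S\,|\,Q_0^{1/2}]$ and $[\wh A-\wh B\wh R^{-1}\wh S,0\,|\,\wh Q_0^{1/2}]$ are
exactly detectable.

\medskip
Apart from the conditions on $E$ and the Lipschitz requirement, these are the hypotheses of
\cite{SYZ}. Our assumption on the observation concerns the matrix
$\cO(t)=\col(E,EC^2,\dots,EC^{2n-2})(t)$.

\medskip
\noindent{\bf (A4)} There are $c>0$ and $\nu\ge0$ such that every interval of length $h\le1$
contains a time $t$ with $|\cO(t)x|\ge ch^\nu|x|$ for all $x\in\R^n$.

\begin{remark}
If \eqref{rank} holds at all times, (A4) holds with $\nu=0$ by continuity and periodicity.
It also holds if $C,E$ are analytic and \eqref{rank} holds at one time. Indeed,
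$\det(\cO^\top\cO)$ then has finitely many zeros per period, each of finite order, and an
interval of length $h\le1$ contains a point at distance at least $h/K$ from all of them.
\end{remark}

By It\^o's isometry and Gronwall's inequality, every solution of \eqref{state} satisfies
\begin{equation}\label{short}
\|X(t)-X(s)\|\le K\big[(t-s)^{1/2}(1+\|X(s)\|)+\|u\|_{s,t}\big],\qquad s\le t\le s+1.
\end{equation}
A \emph{feedback} is a map of the form
\begin{equation}\label{feedback}
F(t,\zeta)=\Th(t)(\zeta-\E\zeta)+\wh\Th(t)\E\zeta+v(t),\qquad\zeta\in L^2(\Omega;\R^n),
\end{equation}
with bounded deterministic coefficients $(\Th,\wh\Th,v)$.

\begin{lemma}[\cite{Sun,SYZ}]\label{lem:SYZ}
Let {\rm(A1)--(A3)} hold. There are feedbacks $F_T$ on $[0,T]$ and a $\tau$-periodic feedback
$F^*$, with coefficients $(\Th_T,\wh\Th_T,v_T)$ and $(\Th^*,\wh\Th^*,v^*)$, such that:
\begin{enumerate}[\rm(i)]
\item $\Th^*$ and $\wh\Th^*$ are stabilizers of $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$, and
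\begin{equation}\label{gains}
|\Th_T(t)-\Th^*(t)|+|\wh\Th_T(t)-\wh\Th^*(t)|+|v_T(t)-v^*(t)|\le Ke^{-\lambda(T-t)}.
\end{equation}
\item The state equation with $u^*(t)=F^*(t,\cX^*(t))$ has a square integrable solution $\cX^*$
with $\tau$-periodic law, and this law is unique.
\item For every square integrable progressive control $u$, with $w(t)=u(t)-F_T(t,X(t))$,
\begin{equation}\label{squares}
K^{-1}\|w\|_{0,T}^2\le J_T(\xi;u)-V_T(\xi)\le K\|w\|_{0,T}^2 .
\end{equation}
\end{enumerate}
\end{lemma}

Part (i) is contained in Proposition 4.2, Corollary 4.6 and Proposition 6.2 of \cite{SYZ}, and
(ii) in Section 5 there. We take $\sF_0$ rich enough to carry $\cX^*(0)$. Part (iii) is the
usual completion of squares \cite{Sun}, which gives
\[
J_T-V_T=\E\int_0^T\big[\lan(R+D^\top P_TD)(w-\E w),w-\E w\ran
+\lan(\wh R+\wh D^\top P_T\wh D)\E w,\E w\ran\big]dt .
\]
The Riccati solution $P_T\ge0$ is bounded uniformly in $T$ by \cite[Proposition 4.3]{SYZ}.
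The identity uses only It\^o's formula, so it holds for random $\xi$ and for our filtration.
We set $F_T=F^*$ after time $T$.

\begin{definition}\label{def:stable}
A feedback $F$ is \emph{stable}, with constants $K,\lambda$, if its coefficients are bounded by
$K$ and any two solutions of the state equation, with controls $u=F(t,X)+w$ and
$\wt u=F(t,\wt X)+\wt w$, satisfy
\begin{align}
\|X(t)-\wt X(t)\|^2&\le Ke^{-\lambda t}\|X(0)-\wt X(0)\|^2
+K\int_0^te^{-\lambda(t-s)}\|w(s)-\wt w(s)\|^2ds,\label{ISS1}\\
\|X(t)\|^2&\le K(1+\|X(0)\|^2)+K\int_0^te^{-\lambda(t-s)}\|w(s)\|^2ds.\label{ISS2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:stable}
Let {\rm(A1)} hold. If $\Th$ and $\wh\Th$ are stabilizers of $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$,
then the feedback \eqref{feedback} is stable. Under {\rm(A1)--(A3)}, $F_T$ is stable with
constants independent of $T$.
\end{lemma}

\begin{proof}
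We use the Lyapunov function from the proof of \cite[Proposition 5.1]{SYZ}. Put
$\mathcal A=A+B\Th$, $\mathcal C=C+D\Th$, $\wh{\mathcal A}=\wh A+\wh B\wh\Th$ and
$\wh{\mathcal C}=\wh C+\wh D\wh\Th$. By \cite[Remark 3.2]{SYZ}, the equations
\[
\dot\Lambda+\Lambda\mathcal A+\mathcal A^\top\Lambda+\mathcal C^\top\Lambda\mathcal C+I_n=0,\qquad
\dot\Lambda_1+\Lambda_1\wh{\mathcal A}+\wh{\mathcal A}^\top\Lambda_1
+\wh{\mathcal C}^\top\Lambda\wh{\mathcal C}+I_n=0
\]
have periodic, uniformly positive definite solutions. For $H=X-\wt X$, the quantity
$L=\E\lan\Lambda(H-\E H),H-\E H\ran+\lan\Lambda_1\E H,\E H\ran$ is comparable to $\|H\|^2$, and
\[
\dot L\le-\|H\|^2+K\|H\|\|w-\wt w\|+K\|w-\wt w\|^2\le-\lambda L+K\|w-\wt w\|^2.
\]
This gives \eqref{ISS1}. For \eqref{ISS2}, take $H=X$ and replace $\|w-\wt w\|$ by $1+\|w\|$.
For $F_T$, use the function $L$ of $F^*$. By \eqref{gains}, the right-hand side acquires a term
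$a_T(t)L$ with $a_T\ge0$ and $\int_0^\infty a_Tdt\le K$, which changes only the constants.
\end{proof}

\section{Readability of the state}\label{sec:read}

In this section we show that the state can be estimated in a very short time, with an error
that is small relative to its size.

A \emph{probe} at time $s$ consists of a deterministic interval $[s,s']$, a rule for the
control on it, and a \emph{result} $z$. The rule has the form of an output control, with finitely
many updating times, and uses the increments $Y(\cdot)-Y(s)$. The result is a Borel function of
these increments on $[s,s']$. Both may use past values of $\E X$, which are deterministic vectors
fixed by the law of $\xi$ and the rules already applied. The probe is \emph{passive} if $u=0$
on $[s,s']$. For a function $f(t,x,\bar x)$, we write $f[t]=f(t,X(t),\E X(t))$.

\begin{definition}\label{def:read}
The function $f$ is \emph{readable}, with exponent $N\ge1$, if there is $\eta_0>0$ with the following
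property. For every $s\ge0$ and $\eta\in(0,\eta_0]$ there is a probe at time $s$, with
$s'-s\le\eta^2$, such that
\[
\|u\|_{s,s'}\le\eta M,\qquad\|z-f[s]\|\le\eta M
\]
for all $X(s)\in L^2(\sF_s;\R^n)$, $\e\ge0$ and numbers $M$ satisfying
$1+\|X(s)\|\le M$ and $\e\le\eta^NM$. We call $\eta$ the \emph{accuracy} of the probe.
If the probes are passive, $f$ is \emph{passively readable}. The \emph{state is readable} if
$f(t,x,\bar x)=x$ is.
\end{definition}

The probe does not depend on $M$, so the controller need not know the size of the state.

\begin{remark}\label{rem:reduce}
To prove readability, it suffices to construct, for all large integers $1/\kappa$, probes with
\[
(s'-s)^{1/2}M+\|u\|_{s,s'}+\|z-f[s]\|\le K\kappa^{1/2}M
\]
whenever $1+\|X(s)\|\le M$ and $\e\le\kappa^{N'}M$. Indeed, $1/\kappa=\lceil\eta^{-3}\rceil$ then
meets Definition \ref{def:read} with $N=4N'$ for small $\eta$. Each construction below calls
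earlier probes with accuracies that are fixed powers of $\kappa$. We always take $N'$ large
enough, in terms of these powers and the earlier exponents, for their conditions on $\e$ to
hold. By \eqref{short}, passive probes that start shortly after $s$ may be used with the bound
$2M$. They may also overlap in time.
\end{remark}

Let $\sA$ be the set of scalar functions $f=\ell(t)x+\bar\ell(t)\bar x+\ell_0(t)$ with bounded
Lipschitz coefficients. For $f\in\sA$, define
\[
f'=\ell(t)\big[C(t)x+\bar C(t)\bar x+\sigma(t)\big].
\]
By (A1), $f'\in\sA$. If $u=0$ after time $s$ and $1+\|X(s)\|\le M$, then
$df[t]=\alpha(t)dt+f'[t]dW(t)$ with $\|\alpha(t)\|+\|f'[t]\|\le KM$ on $[s,s+1]$.
Applying this to both $f$ and $f'$, we get for $s\le t_1\le t_2\le s+1$
\begin{equation}\label{freeze}\begin{aligned}
\|f[t_2]-f[t_1]\|&\le KM(t_2-t_1)^{1/2},\\
\big\|f[t_2]-f[t_1]-f'[t_1]\big(W(t_2)-W(t_1)\big)\big\|&\le KM(t_2-t_1).
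\end{aligned}\end{equation}

For $z=(z_0,\dots,z_k)\in\R^{k+1}$, put
\[
\cV(z)=\Big(\frac1k\sum_{i=1}^k(z_i-z_{i-1})^2\Big)^{1/2}.
\]
Since $\cV$ is a seminorm, random vectors $z,\wt z$ satisfy
\begin{equation}\label{semi}
\|\cV(z)-\cV(\wt z)\|\le2\max_i\|z_i-\wt z_i\|.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $G_1,\dots,G_k$ be independent standard normal vectors in $\R^d$, independent of
$(a,g)\in L^2(\Omega;\R\times\R^d)$, and let $\varSigma_i=a+\lan g,G_1+\dots+G_i\ran$. Then
\[
\big\|\cV(|\varSigma_0|,\dots,|\varSigma_k|)-|g|\big\|\le Kk^{-1/4}\|g\|
\]
with an absolute constant $K$.
\end{lemma}

\begin{proof}
After conditioning and scaling, we may assume that $a,g$ are deterministic and $|g|=1$.
The variables $\zeta_i=\lan g,G_i\ran$ are then independent and standard normal, and
\[
0\le\zeta_i^2-(|\varSigma_i|-|\varSigma_{i-1}|)^2\le\zeta_i^2\mathbf 1_{\{|\varSigma_{i-1}|\le|\zeta_i|\}}.
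\]
For $i\ge2$, $\varSigma_{i-1}$ is independent of $\zeta_i$ and has density at most $(i-1)^{-1/2}$.
So the right-hand side has mean at most $Ki^{-1/2}$ for every $i\ge1$. Hence
\[
\E|\cV-1|^2\le\E|\cV^2-1|\le\E\Big|\frac1k\sum_{i=1}^k\zeta_i^2-1\Big|+Kk^{-1/2}\le Kk^{-1/2}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vol}
Let {\rm(A1)} hold and $f\in\sA$. If $|f|$ is passively readable, so is $|f'|$.
\end{lemma}

\begin{proof}
Let $k=\kappa^{-4}$, $h=\kappa^{10}$ and $t_i=s+ih$ for $0\le i\le k$, so that $t_k-s=\kappa^6$.
Read $|f|$ at each $t_i$ with accuracy $\kappa^6$, and call the results $z_i$. By \eqref{freeze},
\[
\Big\|z_i-\big|f[s]+f'[s]\big(W(t_i)-W(s)\big)\big|\Big\|\le KM\kappa^6 .
\]
Put $z=h^{-1/2}\cV(z_0,\dots,z_k)$. By \eqref{semi} and Lemma \ref{lem:walk}, with
$a=h^{-1/2}f[s]$ and $g=f'[s]$,
\[
\big\|z-|f'[s]|\big\|\le KM\kappa^6h^{-1/2}+KMk^{-1/4}\le KM\kappa.
\]
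Remark \ref{rem:reduce} finishes the proof.
\end{proof}

The next result is the main step. The sign lost in passing from $f$ to $f'$ is recovered in
passing to $f''=(f')'$. No lower bound on $|f'|$ is needed.

\begin{proposition}\label{prop:sign}
Let {\rm(A1)} hold and $f\in\sA$. If $f$ is passively readable, so is $f''$.
\end{proposition}

\begin{proof}
The function $|f|$ is passively readable, and by Lemma \ref{lem:vol} so are $|f'|$ and $|f''|$.
Let $t_1=s+\kappa^4$ and $t_2=t_1+\kappa^{10}$. Read $f$ and $|f'|$ at $t_1$ and $t_2$, and
$|f''|$ at $s$, all with accuracy $\kappa^{10}$. Let $\Delta_0$ be the reading of $f$ at $t_2$
minus that at $t_1$. Define $\Delta_1$ in the same way from $|f'|$, and let $z_2$ be the reading
of $|f''|$. The result of our probe is
\[
z=z_2\sgn(\Delta_0\Delta_1).
\]
Put $g=f''[s]$ and $p=f'[t_1]$, and let
\[
G_1=\kappa^{-2}\big(W(t_1)-W(s)\big),\qquad G_2=\kappa^{-5}\big(W(t_2)-W(t_1)\big).
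\]
By \eqref{freeze},
\begin{align*}
p&=f'[s]+\kappa^2gG_1+e,&\|e\|&\le KM\kappa^4,\\
\Delta_0&=\kappa^5pG_2+e_0,&\|e_0\|&\le KM\kappa^{10},\\
\Delta_1&=|p+\kappa^5gG_2|-|p|+e_1,&\|e_1\|&\le KM\kappa^7.
\end{align*}
In the last line we used that $f''[t_1]-g$ has norm at most $KM\kappa^2$ and is independent
of $G_2$. Define
\[
\rho=\frac{|e|}{\kappa^3}+\frac{|e_0|}{\kappa^9}+\frac{|e_1|}{\kappa^6},\qquad
\Omega_0=\big\{|f'[s]+\kappa^2gG_1|\ge2\kappa^3|g|,\ \ \kappa\le|G_2|\le\kappa^{-1}\big\}.
\]
Then $\|\rho\|\le KM\kappa$. Given $\sF_s$, the first condition in $\Omega_0$ excludes at most an
interval of length $4\kappa$ for $G_1$. Thus $\PP(\Omega_0^c\,|\,\sF_s)\le K\kappa$.

On $\Omega_0\cap\{|g|>\rho\}$ we have $|p|>\kappa^3|g|$, and therefore
\[
|\kappa^5pG_2|>\kappa^9|g|>|e_0|,\qquad
|p|>\kappa^4|g|\ge|\kappa^5gG_2|\ge\kappa^6|g|>|e_1|.
\]
The first chain gives $\sgn\Delta_0=\sgn(pG_2)$. The second gives
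$\Delta_1=\sgn(p)\kappa^5gG_2+e_1$, and then $\sgn\Delta_1=\sgn(pgG_2)$.
So $\sgn(\Delta_0\Delta_1)=\sgn g$ on this event. It follows that, everywhere,
\[
|z-g|\le\big|z_2-|g|\big|+2|g|\mathbf 1_{\Omega_0^c}+2\rho .
\]
As $g$ is $\sF_s$-measurable, $\|z-g\|\le KM\kappa^{1/2}$, and Remark \ref{rem:reduce} applies.
\end{proof}

\begin{theorem}\label{thm:read}
Let {\rm(A1)} and {\rm(A4)} hold. Then the state is passively readable, with an exponent that
depends only on $n$ and $\nu$. If $\bar C=0$, the probes do not use $\E X$.
\end{theorem}

\begin{proof}
The quotient $\kappa^{-2}(Y(s+\kappa^2)-Y(s))$ differs from $E(s)X(s)$ by at most
$KM\kappa+K\e/\kappa$ in norm. So each component of $E(t)x$ is passively readable.
If $f=\ell(t)x\in\sA$ is passively readable, then so is
\[
f''=\ell C^2x+\ell C(\bar C\bar x+\sigma).
\]
The last term of $f''[s]$ is deterministic and can be subtracted from the result, so
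$\ell C^2x$ is passively readable. By induction, so is $\cO(t)x$.

Given $s$, use (A4) to choose $t_1\in[s,s+\kappa^2]$ at which $\cO(t_1)$ has a left inverse of
norm at most $K\kappa^{-2\nu}$. Keep $u=0$, read $\cO(t)x$ at $t_1$ with accuracy
$\kappa^{2\nu+1}$, and apply the left inverse. The result is within $KM\kappa$ of $X(t_1)$, and
by \eqref{short} also of $X(s)$. The exponents produced along the way depend only on $n$ and $\nu$.
\end{proof}

\section{Output feedback stabilization}\label{sec:stab}

We now show that readability lets an output control reproduce any stable feedback.
If the state is readable with exponent $N$, put
\[
\gamma=\frac2{2N+1},\qquad\omega(\e)=\e^\gamma+\e^2 .
\]
We write $K_\xi$ for a constant of the form $K(1+\|\xi\|^2)$.

\begin{theorem}\label{thm:track}
Let {\rm(A1)} hold, let the state be readable, and let $F$ be a stable feedback. For every
$\xi$, $\e\ge0$ and $\theta\in(0,1]$, there is an output control $u$ such that
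$w(t)=u(t)-F(t,X(t))$ satisfies
\begin{equation}\label{defect}
\|w\|_{t,t+1}^2\le K_\xi\big[\theta^2e^{-\lambda t}+\omega(\e)\big],\qquad t\ge0.
\end{equation}
Moreover, every solution $\wt X$ of the state equation with $\wt u=F(t,\wt X)$ satisfies
\begin{equation}\label{track}
\|X(t)-\wt X(t)\|^2+\|u-\wt u\|_{t,t+1}^2
\le Ke^{-\lambda t}\|\xi-\wt X(0)\|^2+K_\xi\big[\theta^2e^{-\lambda t}+\omega(\e)\big].
\end{equation}
The constants depend on $F$ only through those in Definition \ref{def:stable}.
\end{theorem}

\begin{proof}
\emph{One cycle.} For small $\eta$, define the control on $[s,s+\eta^2)$ as follows. First read
the state with accuracy $\eta^2$. This occupies an interval $[s,s']$ of length at most $\eta^4$
and gives a result $z$. For the rest of the cycle, use
\[
u(t)=\Th(t)\big(z-\E X(s)\big)+\wh\Th(t)\E X(s)+v(t).
\]
Whatever $\e$ is, Definition \ref{def:read} applies with
\[
M=1+\|X(s)\|+\e\eta^{-2N}.
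\]
Thus $\|u\|_{s,s'}\le\eta^2M$ and $\|z-X(s)\|\le\eta^2M$. In particular, $\|u(t)\|\le KM$ for
$t\ge s'$, and \eqref{short} gives $\|X(t)-X(s)\|\le K\eta M$ throughout the cycle. Hence
$\|w\|_{s,s'}\le K\eta^2M$, and $\|w(t)\|\le K\eta M$ for $t\ge s'$. Altogether,
\begin{equation}\label{cycle}
\|w\|_{s,s+\eta^2}^2\le K\eta^4M^2 .
\end{equation}

\emph{The whole half-line.} In this paragraph $\lambda$ is the constant in \eqref{ISS2}.
Let $\eta_*>0$ be small, and let $\eta_j$ be the largest reciprocal of a positive integer not exceeding
\[
\min\big\{\eta_*,\ \max\{\theta e^{-\lambda j/8},\e^{\gamma/2}\}\big\}.
\]
Fill $[j,j+1)$ with $\eta_j^{-2}$ cycles with parameter $\eta_j$. This defines an output
control. Put
\[
a_j=\|w\|^2_{j,j+1},\qquad \beta_j=\sum_{i=0}^je^{-\lambda(j-i)}a_i=e^{-\lambda}\beta_{j-1}+a_j,
\qquad\beta_{-1}=0.
\]
These numbers are finite. By \eqref{ISS2}, $\|X(s)\|^2\le K_\xi+K\beta_j$ on $[j,j+1]$.
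Summing \eqref{cycle} over the cycles of this interval, we get
\[
a_j\le K_1\eta_j^2\big(1+\|\xi\|^2+\beta_j+\e^2\eta_j^{-4N}\big),
\]
where $K_1$ does not depend on $\eta_*$. Fix $\eta_*$ so that $1-K_1\eta_*^2\ge e^{-\lambda/2}$.
Since $2-2N\gamma=\gamma$, the choice of $\eta_j$ gives
\[
\eta_j^2\le\theta^2e^{-\lambda j/4}+\e^\gamma,\qquad \e^2\eta_j^{-4N}\le K\omega(\e).
\]
Consequently,
\[
\beta_j\le e^{-\lambda/2}\beta_{j-1}+K_\xi\big[\theta^2e^{-\lambda j/4}+\omega(\e)\big].
\]
Iteration yields $a_j\le\beta_j\le K_\xi[\theta^2e^{-\lambda j/4}+\omega(\e)]$, which is
\eqref{defect}. Estimate \eqref{track} follows from \eqref{defect}, \eqref{ISS1}, and
$\|u(t)-\wt u(t)\|\le\|w(t)\|+K\|X(t)-\wt X(t)\|$.
\end{proof}

Consider in particular the homogeneous system without mean-field terms,
\begin{equation}\label{hom}
dX=(AX+Bu)dt+(CX+Du)dW,\qquad X(0)=\xi .
\end{equation}
Taking expectations shows that a stabilizer $\Th$ of $[A,C;B,D]$ is also one of $[A,0;B,0]$.
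So we may use $F(t,\zeta)=\Th(t)\zeta$ and $\wt X=0$ in Theorem \ref{thm:track}.

\begin{corollary}\label{cor:stab}
Let {\rm(A1)} and {\rm(A4)} hold, and let $[A,C;B,D]$ be stabilizable. For every $\e\ge0$ there
is an output control for \eqref{hom}, given by one rule for all $\xi$, such that
\[
\|X(t)\|^2+\|u\|_{t,t+1}^2\le K_\xi\big[e^{-\lambda t}+\omega(\e)\big],\qquad t\ge0.
\]
\end{corollary}

\section{Systems driven by several Brownian motions}\label{sec:multi}

In this section only, $W=(W_1,\dots,W_d)$ and the diffusion term of \eqref{state} is replaced by
\begin{equation}\label{multi}
\sum_{j=1}^d\{C_jX+\bar C_j\E X+D_ju+\sigma_j\}dW_j ,
\end{equation}
with Lipschitz $\tau$-periodic coefficients. The proofs of \eqref{short}, of the first assertion
of Lemma \ref{lem:stable}, and of Theorem \ref{thm:track} do not depend on $d$. One only replaces
the terms such as $\mathcal C^\top\Lambda\mathcal C$ by sums over $j$; see \cite{DMS} for the
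corresponding Lyapunov equations. Proposition \ref{prop:sign} does need $d=1$. We replace it
by probes that perturb the volatility through the control.

Fix a row $e(t)$ of $E(t)$ and a vector $v_0\in\R^m$, and put
\[
\mathcal M=\sum_{j=1}^d\big[(eD_jv_0)\,C_j+D_jv_0\,eC_j\big],\qquad
\cO_1=\col(E,E\mathcal M,\dots,E\mathcal M^{n-1}).
\]

\begin{theorem}\label{thm:multi}
Let {\rm(A1)} hold with the diffusion term \eqref{multi}, and let {\rm(A4)} hold with $\cO_1$ in
place of $\cO$. Then the state is readable, so the conclusions of Theorem \ref{thm:track} hold
for every stable feedback. For constant coefficients, $v_0\ne0$ and any $n,m,l,d\ge1$, the
condition on $\cO_1$ holds outside a proper algebraic set of data $(C_j,D_j,E)$.
\end{theorem}

For a row function $\ell$, let $\mathcal Q(\ell)=\sum_j(\ell D_jv_0)\,\ell C_j$.
The proof rests on the following lemma.

\begin{lemma}\label{lem:active}
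If $\ell$ is bounded and Lipschitz and $\ell(t)x$ is readable, then $\mathcal Q(\ell)(t)x$ is readable.
\end{lemma}

\begin{proof}
Define $\R^d$-valued functions by $\zeta_j=\ell(C_jX+\bar C_j\E X+\sigma_j)$ and $g_j=\ell D_jv_0$.

\emph{Step 1.} Suppose that at time $t_0$ a scalar $\rho$ has been computed from the
observations, and that $1+\|X(t_0)\|+\|\rho\|\le M'$. We estimate $|\zeta(t_0)+\rho g(t_0)|$.
For a large integer $1/\mu$, let $k=\mu^{-4}$, $h=\mu^{10}$ and $t_i=t_0+ih$. At each $t_i$,
$0\le i\le k$, read $\ell x$ with accuracy $\mu^8$ and call the result $z_i$. Between these probes
apply $u=\rho v_0$.

As long as $1+\|X(t_i)\|\le2M'$, the probes together contribute at most
$2(k+1)^{1/2}\mu^8M'\le K\mu^6M'$ to the norm of $u$, and the constant input at most $K\mu^3M'$.
By \eqref{short} and induction on $i$, this bound on $X(t_i)$ persists for small $\mu$, and
$\|X(t)-X(t_0)\|\le K\mu^3M'$ throughout. The probes occupy a total time of at most $K\mu^{12}$,
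so $\|u-\rho v_0\|_{t_0,t_k}\le K\mu^6M'$. Since $t_k-t_0=\mu^6$, the state equation gives
\[
\big\|z_i-\ell(t_0)X(t_0)-\lan\zeta(t_0)+\rho g(t_0),W(t_i)-W(t_0)\ran\big\|\le K\mu^6M'.
\]
By \eqref{semi} and Lemma \ref{lem:walk}, $h^{-1/2}\cV(|z_0|,\dots,|z_k|)$ is within $K\mu M'$ of
$|\zeta(t_0)+\rho g(t_0)|$. The procedure lasts at most $2\mu^6$, and its control has norm at most
$K\mu^3M'$.

\emph{Step 2.} Write $\zeta=\zeta(s)$, $g=g(s)$, and take $\mu=\kappa^2$. Apply Step 1 at time $s$
with $\rho=0$. It gives $y_0\ge0$ with $\|y_0-|\zeta|\|\le K\kappa^2M$. Immediately afterwards apply
it with $\rho=y_0/\kappa$ and $M'=KM/\kappa$. The first run changes $\zeta(\cdot)+\rho g(\cdot)$ by
at most $K\kappa^6M$ in norm, so we obtain $y_1$ with $\|y_1-|\zeta+\rho g|\|\le K\kappa M$.
Put $z=|g|(y_1-\rho|g|)$. The Cauchy--Schwarz and triangle inequalities, together with
$2\rho|g||\zeta+\rho g|\le\rho^2|g|^2+|\zeta+\rho g|^2$, give
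\[
0\le|g||\zeta+\rho g|-\rho|g|^2-\lan g,\zeta\ran\le\min\Big\{2|g||\zeta|,\frac{|\zeta|^2}{2\rho}\Big\},
\]
where the second bound is omitted if $\rho=0$. If $0<|\zeta|\le2y_0$, the second bound is at most
$\kappa|\zeta|$. Otherwise $|\zeta|\le2\big||\zeta|-y_0\big|$, and we use the first. Hence
$\|z-\lan g,\zeta\ran\|\le K\kappa M$. Finally, $\lan g,\zeta\ran$ equals $\mathcal Q(\ell)(s)X(s)$
plus a deterministic term, which we subtract. Remark \ref{rem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
By \eqref{short}, a probe of accuracy $\eta$ moves the state by at most $K\eta M$. So finitely many
readable functions $\ell(t)x$, with $\ell$ bounded and Lipschitz, can be read one after another.
Their linear combinations and the vectors they form are therefore readable. Since
\[
\ell\mathcal M=\mathcal Q(\ell+e)-\mathcal Q(\ell)-\mathcal Q(e),
\]
Lemma \ref{lem:active} shows that $\ell\mathcal Mx$ is readable whenever $\ell x$ is. Starting from
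the rows of $E$, we find that $\cO_1(t)x$ is readable, and we conclude as in Theorem \ref{thm:read}.

For constant coefficients, $\det(\cO_1^\top\cO_1)$ is a polynomial in the data. If $eD_1v_0=1$ and
$D_j=0$ for $j\ge2$, then $\mathcal M=(I_n+D_1v_0e)C_1$, and the first factor has determinant $2$.
Thus $\mathcal M$ can be any matrix, in particular one for which $(\mathcal M,e)$ is observable.
So the polynomial is not zero.
\end{proof}

\section{Obstructions to output feedback stabilization}\label{sec:obs}

We return to a scalar Brownian motion and to the system \eqref{hom}. The first result shows
that no pair $(C,E)$ violating \eqref{rank} can be admitted in Corollary \ref{cor:stab}.

\begin{proposition}\label{prop:nec}
Let $C,E$ be constant matrices for which \eqref{rank} fails. There are
$A,B,D\in\R^{n\times n}$, $x_0\ne0$ and $c>0$ with the following properties. The system
$[A,C;B,D]$ is stabilizable. If $\xi=\pm x_0$ with equal probabilities, then for every $\e\ge0$
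and every output control the solution of \eqref{hom} satisfies
\[
\E|X(t)|^2\ge ce^{t/4},\qquad t\ge0.
\]
If $(C,E)$ is observable, then $[A,C\,|\,E]$ is moreover exactly detectable.
\end{proposition}

\begin{proof}
\emph{Case 1: $(C,E)$ is not observable.} Choose $x_0\ne0$ in $\bigcap_{k\ge0}\ker EC^k$, and let
$A=B=I_n$, $D=0$. A large negative multiple of $I_n$ is a stabilizer. We have $E\varPhi(t)\xi=0$, so
$X-2\varPhi\xi$ solves the same closed loop with initial state $-\xi$. It therefore has the same
law as $X$. Hence
\[
\|X(t)\|\ge\|\varPhi(t)\xi\|\ge|\E\varPhi(t)x_0|=e^t|x_0|.
\]

\emph{Case 2: $(C,E)$ is observable.} The space $\cN=\bigcap_{k\ge0}\ker EC^{2k}$ is invariant under
$C^2$, and it is nonzero by the Cayley--Hamilton theorem. A vector in $\cN\cap C\cN$ is annihilated
by all $EC^k$, so $\cN\cap C\cN=\{0\}$. Let $\G$ be a projection onto $\cN$ whose kernel contains
$C\cN$, and let $\cJ=I_n-2\G$. Then
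\begin{equation}\label{sym}
E\cJ=E,\qquad\cJ\G=\G\cJ=-\G,\qquad \cJ Cx=-C\cJ x\quad\text{for }x\in\cN\oplus C\cN .
\end{equation}
Choose $0\ne x_0\in\cN$ and, for a constant $L>0$, set
\[
A_0=\tfrac38\G-L(I_n-\G),\qquad A=A_0+C,\qquad B=D=\G .
\]
With $\wt W(t)=W(t)+t$, the state equation becomes
\begin{equation}\label{tilde}
dX=A_0X\,dt+(CX+\G u)\,d\wt W .
\end{equation}
Under the feedback $u=-(I_n+C)X$ we have $d(\G X)=-\frac58\G Xdt-\G XdW$. Thus, for
$X'=(I_n-\G)X$,
\[
\frac d{dt}\|\G X\|^2=-\frac14\|\G X\|^2,\qquad
\frac d{dt}\|X'\|^2\le(K-2L)\|X'\|^2+K\|\G X\|^2,
\]
with $K$ independent of $L$. So the system is stabilizable for large $L$. If $E\varPhi(t)x$
vanishes identically, so does its diffusion coefficient $EC\varPhi(t)x$. By induction, $EC^kx=0$
for all $k$, so $x=0$. This proves exact detectability.

Now fix an output control and $T>0$. Let $\QQ$ be the measure with
$d\PP/d\QQ=e^{\wt W(T)-T/2}$. Under $\QQ$, $(\wt W,Z)$ is a Brownian motion on $[0,T]$ independent
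of $\xi$, and $\xi$ keeps its law. The solution of \eqref{tilde} stays in $\cN\oplus C\cN$.
By \eqref{sym},
\[
d(\cJ X)=A_0\cJ X\,dt+(C\cJ X+\G u)\,d(-\wt W),\qquad\cJ X(0)=-\xi,\qquad E\cJ X=EX.
\]
So $(\cJ X,Y,u)$ is the solution of the closed loop driven by $(-\xi,-\wt W,Z)$. By uniqueness,
$(\xi,\wt W,X,u)$ and $(-\xi,-\wt W,\cJ X,u)$ have the same law under $\QQ$. Every functional
$U\ge0$ that is unchanged by this substitution therefore satisfies
\begin{equation}\label{cosh}
\E U=e^{-T/2}\,\E^{\QQ}\big[U\cosh\wt W(T)\big]\ge e^{-T/2}\,\E^{\QQ}U .
\end{equation}
With $U=\int_0^T|u|^2dt$, this shows that $u$, and hence $X$, is square integrable under $\QQ$.
Let $\chi(t)=\lan\xi,\G X(t)\ran$. By \eqref{tilde}, $e^{-3t/8}\chi(t)$ is then a $\QQ$-martingale
starting at $|x_0|^2$. Since $\chi$ is unchanged by the substitution, \eqref{cosh} gives
\[
\E\chi(T)^2\ge e^{-T/2}\big(\E^{\QQ}\chi(T)\big)^2=e^{T/4}|x_0|^4 .
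\]
As $|\chi|\le|x_0||\G||X|$, the proof is complete.
\end{proof}

\begin{example}\label{ex}
The simplest instance of Case 2 is
\[
dX_1=(X_2-X_1)dt+X_2\,dW,\qquad dX_2=(\tfrac38X_2+u)dt+u\,dW,\qquad EX=X_1 .
\]
The feedback $u=-X_2$ stabilizes it, and it is exactly detectable. Yet for $\xi=(0,\pm1)^\top$ with
equal probabilities, every output control has $\E X_2(t)^2\ge e^{t/4}$, even if $X_1$ is observed
without noise.
\end{example}

The second result concerns linear laws
\begin{equation}\label{linear}
u(t)=u_0(t)+G_0(t)EX(t)+\int_0^tG_1(t,s)\,dY(s),
\end{equation}
where $u_0,G_0,G_1$ are deterministic, measurable and locally bounded. They include all
finite-dimensional linear compensators with locally bounded coefficients and deterministic
initial state. They may even use the noise-free output.

\begin{proposition}\label{prop:linear}
The system
\[
dX_1=(X_2+u_1)dt+X_2\,dW,\qquad dX_2=(2X_2+u_2)dt+X_2\,dW,\qquad EX=X_1
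\]
is stabilizable and satisfies \eqref{rank}. If $\xi=(0,\pm1)^\top$ with equal probabilities, then
$\E X_2(t)^2\ge e^t$ for every $\e\ge0$, every law \eqref{linear}, and all $t\ge0$.
\end{proposition}

\begin{proof}
Here $B=I_2$, $D=0$, $E=(1,0)$ and $EC^2=(0,1)$, which gives the first assertion. Let
$p(t)=\E X_2(t)^2$. We work on the largest interval $[0,T_0)$ on which $p>1/2$. Define
\[
\zeta(t)=\xi_2-\int_0^t\frac{e^s}{p(s)}X_2(s)\,dW(s),\qquad \mu(t)=\E[\zeta(t)X(t)].
\]
The martingale $\zeta$ has mean zero and is orthogonal to $Z$. By It\^o's formula and \eqref{linear},
\[
\dot\mu(t)=\begin{pmatrix}\mu_2(t)-e^t\\2\mu_2(t)-e^t\end{pmatrix}
+G_0(t)\mu_1(t)+\int_0^tG_1(t,s)\mu_1(s)\,ds,\qquad\mu(0)=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The unique solution of this Volterra equation is $\mu(t)=(0,e^t)^\top$. The Cauchy--Schwarz
inequality gives $e^{2t}\le p(t)\|\zeta(t)\|^2$, and so
\[
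\frac d{dt}\|\zeta(t)\|^2=\frac{e^{2t}}{p(t)}\le\|\zeta(t)\|^2 .
\]
Hence $\|\zeta(t)\|^2\le e^t$ and $p(t)\ge e^t$. By continuity, $T_0=\infty$.
\end{proof}

\section{The turnpike property}\label{sec:TP}

We can now treat Problem (PO)$_T^\e$. Recall that $(\cX^*,u^*)$ is the periodic turnpike of the
full-information problem, and that $K_\xi=K(1+\|\xi\|^2)$.

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A4)} hold. There are $\gamma\in(0,1)$, depending only on $n$ and $\nu$, and
$K,\lambda>0$ such that the following hold for all $\xi$ and all $\e\ge0$, with
$\omega(\e)=\e^\gamma+\e^2$.
\begin{enumerate}[\rm(i)]
\item There is an output control such that
\[
\E|X(t)-\cX^*(t)|^2+\E\int_t^{t+1}|u-u^*|^2ds\le K_\xi\big[e^{-\lambda t}+\omega(\e)\big],
\qquad t\ge0.
\]
\item For all $T\ge1$,
\[
0\le V_T^\e(\xi)-V_T(\xi)\le K_\xi\,T\omega(\e).
\]
\item If $T\ge1$, $\delta\ge0$, and $u$ is any $\delta$-optimal control of Problem {\rm(PO)}$_T^\e$, then
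for $t\in[0,T]$,
\[
\E|X(t)-\cX^*(t)|^2+\E\int_t^{(t+1)\wedge T}|u-u^*|^2ds
\le K_\xi\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big]+\varrho(t),
\]
where $\varrho\ge0$ satisfies
\[
\sup_{t\in[0,T]}\varrho(t)+\int_0^T\varrho(t)\,dt\le K\delta+K_\xi\,T\omega(\e).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The state is readable by Theorem \ref{thm:read}. By Lemma \ref{lem:stable}, Theorem
\ref{thm:track} applies to $F^*$, and to $F_T$ with constants independent of $T$.

(i) Use \eqref{track} with $F=F^*$, $\wt X=\cX^*$ and $\theta=1$.

(ii) The lower bound holds because output controls are progressive. For the control given by
Theorem \ref{thm:track} with $F=F_T$, \eqref{squares} and \eqref{defect} yield
\[
J_T(\xi;u)-V_T(\xi)\le K\|w\|_{0,T}^2\le K_\xi\big[\theta^2+T\omega(\e)\big].
\]
Let $\theta\to0$.

(iii) Put $w=u-F_T(t,X)$ and $w^*=u^*-F_T(t,\cX^*)$. By \eqref{squares} and (ii),
\begin{equation}\label{w}
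\|w\|_{0,T}^2\le K\delta+K_\xi\,T\omega(\e).
\end{equation}
Since $\|\cX^*(t)\|$ is bounded, \eqref{gains} gives $\|w^*(t)\|\le Ke^{-\lambda(T-t)}$.
Estimate \eqref{ISS1} for $F_T$ now shows that
\[
\|X(t)-\cX^*(t)\|^2\le K_\xi\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big]
+K\int_0^te^{-\lambda(t-s)}\|w(s)\|^2ds .
\]
Also, $\|u(t)-u^*(t)\|\le K\|X(t)-\cX^*(t)\|+\|w(t)\|+\|w^*(t)\|$. So the asserted inequality
holds with
\[
\varrho(t)=K\int_0^Te^{-\lambda|t-s|}\|w(s)\|^2ds,
\]
and the bounds on $\varrho$ follow from \eqref{w}.
\end{proof}

Taking $\e=0$ in Theorem \ref{thm:main}, or integrating (iii) in $t$ and adding its instance
$t=0$, we obtain the following.

\begin{corollary}
Let {\rm(A1)--(A4)} hold, let $T\ge1$, and let $u$ be $\delta$-optimal for Problem {\rm(PO)}$_T^\e$.
If $\e=0$, then $V_T^0(\xi)=V_T(\xi)$ and, for $t\in[0,T]$,
\[
\E|X(t)-\cX^*(t)|^2+\E\int_t^{(t+1)\wedge T}|u-u^*|^2ds
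\le K_\xi\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big]+K\delta .
\]
For every $\e\ge0$,
\[
\frac1T\,\E\int_0^T\big(|X-\cX^*|^2+|u-u^*|^2\big)dt\le K_\xi\Big[\frac{1+\delta}T+\omega(\e)\Big].
\]
\end{corollary}

For constant $C$ and $E$, this leads to a complete description of the observations that
always allow the turnpike to be reached.

\begin{theorem}\label{thm:iff}
For $C\in\R^{n\times n}$ and $E\in\R^{l\times n}$, the following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item The pair $(C^2,E)$ is observable, that is, \eqref{rank} holds.
\item For every $m$ and every choice of the other coefficients satisfying {\rm(A1)--(A3)}, the
conclusions {\rm(i)--(iii)} of Theorem \ref{thm:main} hold for some $\gamma,K,\lambda>0$.
\item For every such choice and every $\xi$, there is $\e\ge0$ with
$\sup_{T\ge1}V_T^\e(\xi)/T<\infty$.
\item For every $m$, all constant $A,B,D$ such that $[A,C;B,D]$ is stabilizable, and every $\xi$,
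there are $\e\ge0$ and an output control for \eqref{hom} with $\sup_{t\ge0}\E|X(t)|^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, (a) implies (b). Conclusion (i) of that theorem shows that (b) implies
(c). By Corollary \ref{cor:stab}, (a) implies (d).

If (a) fails, take the system and the initial state of Proposition \ref{prop:nec}. They violate (d).
Let $Q=R=I_n$ and set the remaining cost coefficients equal to zero. Then (A1)--(A3) hold, and
$V_T(\xi)$ is bounded in $T$. On the other hand, $V_T^\e(\xi)\ge4c(e^{T/4}-1)$ for every $\e\ge0$,
so (c) fails.
\end{proof}

\begin{remark}
We note what has not been proved. The exponent $\gamma$ obtained from our construction is very
small, and we make no claim about its optimal value. For $\e>0$, the error term in Theorem
\ref{thm:main}(iii) is small in time average, but we do not show that it is small at each time
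uniformly in $T$. We do not show that the infimum in Problem (PO)$^\e_T$ is attained. Finally,
Theorem \ref{thm:iff} quantifies over the drift and the control coefficients. An individual system
can be stabilizable from its output without \eqref{rank}, as deterministic systems show.
\end{remark}

\end{document}
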